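\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\DoA}{\mathcal{D}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Genuine Bayes inference for the tail index\\ without choosing a block size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analyses of block maxima rest on a misspecified likelihood and on a block size chosen by the user, and often on a data-dependent prior. We show that none of these is needed to learn the tail. We construct two proper priors on the distribution of independent and identically distributed observations. They depend neither on the data nor on the sample size $n$. Under both, the posterior of the tail index is consistent at every distribution in every max-domain of attraction, with no density and no second-order condition. Under the first, it contracts as fast as the bias--variance trade-off of any block size $m\ge n^c$, $c>0$, up to a logarithmic factor and for every real tail index. Under the second, for smooth tails with index above $-1/2$, it contracts at the rate $(\log\log n/n)^{|\rho|/(1+2|\rho|)}$ without knowledge of the second-order parameter $\rho<0$. No estimator improves on this rate adaptively. For $\rho<0$ and an index above $-1/2$, we also obtain accurate return levels and predictive distributions at explicit horizons beyond the sample.
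\end{abstract}

\section{Introduction}

The Block Maxima (BM) method splits $n$ independent observations from a distribution $F_0$ into $k$ blocks of size $m$, and fits a Generalised Extreme Value (GEV) distribution to the $k$ maxima. \citet{PR} gave Bayesian inference for this method a rigorous basis. They proved contraction at the rate $k^{-1/2}$, asymptotic normality and accuracy of the predictive distribution. As they point out, their empirical Bayes procedure does not produce a genuine posterior. Two obstacles stand in the way.

The first obstacle is the block size. The theory needs $\sqrt k A(m)$ to stay bounded, where the unknown function $A$ measures the bias of the GEV approximation. A Bayesian would put a prior on $m$, but changing $m$ changes the data, so the GEV likelihoods of different block sizes cannot be compared. See \citet{BD} for a recent account of this choice.

The second obstacle is that the GEV model is only a limit. Its location and scale drift with $m$, which is why \citet{PR} centre their prior at estimates. The assumption behind the limit, that $F_0$ lies in a domain of attraction, says nothing about the body of $F_0$ and does not even provide a density. This leads to a basic question. Is there one prior on the distribution of the observations, fixed once and for all, whose posterior learns the tail of every such $F_0$? Can it do so as fast as if the best block size were known?

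Earlier answers are partial. \citet{DPR} treat exceedances over a given order statistic, under a second-order condition and for a tail index $\gamma_0>-1/2$. Spliced models with a prior on the threshold are well established in practice \citep{BLG,TAO}, but we know of no published consistency theorem for them on a whole domain of attraction. For $\gamma_0>0$, \citet{LLD} show that many common mixture priors cannot learn the tail index, and prove consistency for certain Pareto mixtures. Also for $\gamma_0>0$, \citet{TJC} obtain near-optimal rates under regularity conditions on the entire density. On the frequentist side, the optimal rates for a known second-order parameter are due to \citet{HW} and \citet{Drees}. For $\gamma_0>0$, \citet{CK} and \citet{BT} show that adapting to this parameter replaces $n$ by $n/\log\log n$.

In this article we answer the question with Dirichlet processes that are pinned to GEV quantiles above a random level. This level plays the role of the logarithm of the block size. The first main contribution is posterior consistency on all domains of attraction, together with an oracle inequality over block sizes that loses only a logarithmic factor. The second is a refined prior, equally consistent, that attains the exact adaptive minimax rate for smooth tails with $\gamma_0>-1/2$. We are not aware of an earlier posterior that attains this rate, nor of a procedure of any kind proved to attain it when $\gamma_0\le0$. The third concerns return levels and prediction beyond the sample, for $\gamma_0>-1/2$ and a polynomially decaying bias. We make no claim about the frequentist coverage of credible intervals.

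Several ingredients are borrowed. Dirichlet processes \citep{Ferguson} with a pinned quantile were studied by \citet{Doss}; related priors are a classical source of inconsistency \citep{DF}. Their likelihood is close to Jeffreys' substitution likelihood \citep{Lavine}. Comparing each unwanted parameter with a locally repaired one is in the spirit of \citet{HRS}.

Section \ref{sec:back} defines the priors and Section \ref{sec:theory} states the results. Section \ref{sec:comp} comments on computation. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Setting and notation}

Let $X_1,X_2,\ldots$ be independent with distribution $F_0$. For a distribution $F$ put $V_F(t)=F^{\leftarrow}(e^{-1/t})$ and
\[
\Lambda(s)=\exp(-e^{-s}),\qquad Q_F(s)=V_F(e^s)=F^{\leftarrow}(\Lambda(s)),\qquad h_\gamma(t)=\int_0^te^{\gamma u}\diff u .
\]
We call $s$ a \emph{level} and write $Q_0=Q_{F_0}$, $V_0=V_{F_0}$. The GEV law with parameters $(\gamma,\mu,\sigma)$ has $Q_F=\mu+\sigma h_\gamma$, and $G_\gamma$ is the case $\mu=0$, $\sigma=1$. The law $F^m$ of a block maximum has $Q_{F^m}=Q_F(\log m+\cdot)$. We have $F\in\DoA(G_\gamma)$, the domain of attraction of $G_\gamma$, if and only if $\{V_F(tx)-V_F(t)\}/a(t)\to h_\gamma(\log x)$ as $t\to\infty$, for all $x>0$ and some positive function $a$. The tail index $\gamma$ is then denoted by $\gamma(F)$.

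Let $F_0\in\DoA(G_{\gamma_0})$. Put $\delta=1/4$ if $\gamma_0\ge0$, and $\delta=\min(1/4,|\gamma_0|/2)$ otherwise. A pair $\alpha>0$, $\beta\in\Real$ is a \emph{$b$-approximation at level $j$} if
\begin{equation}\label{eq:approx}
|Q_0(j+t)-\beta-\alpha h_{\gamma_0}(t)|\le\alpha\,b\,e^{(\gamma_0+\delta)t},\qquad t\ge-1 .
\end{equation}
The bias $B(m)$ of the block size $m$ is the infimum of those $b$ for which a $b$-approximation exists at every integer level $j\ge\log m$. By \citet[Theorem B.2.18]{dHF}, the domain of attraction condition alone gives $B(m)\to0$.

The usual \emph{second-order condition} asks that the error in the limit defining $\DoA(G_{\gamma_0})$, divided by some $A(t)\to0$, has a nontrivial limit. Then $|A|$ is regularly varying with an index $\rho\le0$. By \citet[Corollary 2.3.7]{dHF}, \eqref{eq:approx} then holds with $b=O(|A(e^j)|)$, and if $\rho<0$ it even holds with $\delta=0$. In particular $B(m)=O(\sup_{t\ge m}|A(t)|)$.

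For minimax statements we use the function $A$ of \citet{PR}. Given $\rho<0$ and $R\ge2$, let $\cF(\rho,R)$ be the class of $F_0$ such that $V_0$ is twice continuously differentiable on $[1,\infty)$ with $V_0'>0$, $|V_0(1)|+|\log V_0'(1)|\le R$ and, for some $\gamma_0\in[-1/2+1/R,R]$,
\begin{equation}\label{eq:class}
\left|tV_0''(t)/V_0'(t)-\gamma_0+1\right|\le Rt^\rho,\qquad t\ge1 .
\end{equation}
Equivalently, $|Q_0''/Q_0'-\gamma_0|\le Re^{\rho s}$ for $s\ge0$. We write $d(\rho)=|\rho|/(1+2|\rho|)$.

\subsection{Inference}

The \emph{basic prior} draws a distribution $F$ in three steps.
\begin{enumerate}
\item Draw an integer $J\ge1$ with probability proportional to $\exp(-J^6)$. Independently, draw $\gamma$, $\log\sigma$ and $\sinh^{-1}\mu$, each with density proportional to $\exp(-x^4)$. Put $Q(s)=\mu+\sigma h_\gamma(s-J)$ for $s\ge J$.
\item For $r=1,2,\ldots$, split $[J+r-1,J+r]$ into $r$ equal parts. This gives a grid $J=s_0<s_1<\cdots$. Define cells and probabilities by
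\[
I_0=(-\infty,\mu],\quad q_0=\Lambda(J),\qquad I_i=(Q(s_{i-1}),Q(s_i)],\quad q_i=\Lambda(s_i)-\Lambda(s_{i-1}).
\]
\item Let $\nu$ be the standard Cauchy law. Draw independent Dirichlet processes $P_i$ with base measures $\nu(\cdot\cap I_i)$, and put $F=\sum_{i\ge0}q_iP_i$.
\end{enumerate}
Thus, for the random block size $m=e^J$, the law $F^m$ agrees with a GEV law at every knot $Q(s_i)$, and $F$ is otherwise free.

The \emph{refined prior} allows rare small corrections of scale and shape. For each integer $l>J$ it draws an independent \emph{jump} $\xi_l=(\xi_l',\xi_l'')$, which is zero with probability $1-l^{-700}$. Otherwise $\xi_l$ is uniform on the centred disc of radius $e^{-z}$, where the integer $z\ge4+\sqrt l$ has probability proportional to $z^{-2}$. In step 1, $Q$ is now the continuous function with $Q(J)=\mu$ and
\begin{equation}\label{eq:refined}
Q'(s)=\sigma\exp\Big\{\gamma(s-J)+\sum_{J<l\le s}\big(\xi_l'+\xi_l''(s-l)\big)\Big\}.
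\end{equation}
Steps 2 and 3 are unchanged. Note that $\sum_l|\xi_l|<1/20$, and that almost surely finitely many jumps are nonzero. For the basic prior we set $\xi_l=0$.

The mesh of the grid tends to zero, so $Q_F(s)=Q(s+o(1))$ as $s\to\infty$. Hence $F$ lies almost surely in a domain of attraction, with $\gamma(F)=\gamma+\sum_l\xi_l''$.

Write $\omega=(J,\gamma,\mu,\sigma,(\xi_l))$ and let $\pi$ be its law. Let $n_i$ be the number of $X_1,\ldots,X_n$ in $I_i$, $\nu_i=\nu(I_i)$, and $(x)_r=x(x+1)\cdots(x+r-1)$.

\begin{prop}\label{prop:post}
A version $\Psi_n$ of the posterior, defined for every sample, is as follows. The law of $\omega$ is proportional to $L_n(\omega)\pi(\diff\omega)$, where
\begin{equation}\label{eq:lik}
L_n(\omega)=n!\prod_{i\ge0}\frac{q_i^{n_i}}{(\nu_i)_{n_i}}
\end{equation}
if all observations are smaller than $Q(\infty)$, and $L_n(\omega)=0$ otherwise. Given $\omega$, each $P_i$ receives the usual conjugate update.
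\end{prop}

All results refer to this version. When $F_0$ has a density, all versions agree almost surely.

\section{Theory for genuine Bayes inference}\label{sec:theory}

\subsection{Tail index: posterior asymptotic properties}

\begin{theo}\label{theo:cons}
Use either prior. For every $\gamma_0\in\Real$, every $F_0\in\DoA(G_{\gamma_0})$ and every $\epsilon>0$,
\[
\Psi_n(F:|\gamma(F)-\gamma_0|>\epsilon)\to0\quad\text{in probability.}
\]
\end{theo}

The only assumption is that the tail index exists. The distribution $F_0$ may be discrete or singular, and its left tail is arbitrary. The range $\gamma_0<-1$, where the GEV likelihood is unbounded, is included. The next result gives a rate in the same generality.

\begin{theo}\label{theo:oracle}
Let $\gamma_0\in\Real$ and $F_0\in\DoA(G_{\gamma_0})$. Let $m=m_n$ and $k=n/m$ satisfy $m\ge n^c$ for some $c>0$ and $k/\log^6n\to\infty$. Put
\[
\epsilon_n=B(m)+\frac{\log^3n}{\sqrt k}.
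\]
Under the basic prior there is $M>0$ such that, with probability tending to one,
\[
\Psi_n(F:|\gamma(F)-\gamma_0|>M\epsilon_n)\le\exp(-\log^5n).
\]
Under the refined prior the same holds with $\exp(-\tfrac12\sqrt{\log m})$ added to $\epsilon_n$.
\end{theo}

The posterior does not depend on $m$, so the bound can be optimised. Under the second-order condition with $A(t)=O(t^\rho)$, $\rho<0$, the basic prior attains the rate $(\log^6n/n)^{d(\rho)}$ for every real $\gamma_0$. If instead $|A(t)|$ is of the order of a negative power of $\log t$, as for the normal law and the Gamma example of \citet{PR}, then $m=\sqrt n$ gives the rate $|A(n)|$ under both priors. In that case no block size with $\sqrt kA(m)=O(1)$ makes $k^{-1/2}$ of smaller order.

For smooth tails, the refined prior reduces the logarithmic loss to the smallest possible one.

\begin{theo}\label{theo:sharp}
Put $r_n(\rho)=(\log\log n/n)^{d(\rho)}$ and let $R\ge2$.
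\begin{enumerate}
\item[(a)] Under the refined prior, for every $\rho<0$ there is $M>0$ such that
\[
\sup_{F_0\in\cF(\rho,R)}\mathbb E_{F_0}\Psi_n\big(F:|\gamma(F)-\gamma(F_0)|>Mr_n(\rho)\big)\to0 .
\]
\item[(b)] For all $\rho_1<\rho_2<0$ there is $c>0$ such that every sequence of estimators $\widehat\gamma_n$ satisfies
\[
\liminf_{n\to\infty}\sup_{\rho\in[\rho_1,\rho_2]}\sup_{F_0\in\cF(\rho,R)}\mathbb P_{F_0}\big(|\widehat\gamma_n-\gamma(F_0)|\ge c\,r_n(\rho)\big)\ge1/2 .
\]
\end{enumerate}
In (a), the constant $M$ and the convergence are uniform over $\rho\in[\rho_1,\rho_2]$.
\end{theo}

Part (b) is the analogue for our classes of the lower bounds of \citet{CK} and \citet{BT}. Its proof uses only tail indices near one value, which may be any nonzero point of $(-1/2+1/R,R)$.

The idea behind part (a) is the following. The penalty $\exp(-J^6)$ pushes the block size down, until the bias exceeds the noise by a power of $\log n$. A jump can remove this bias at a higher level. Its position and its order of magnitude each have about $\log n$ relevant values, so it costs only $O(\log\log n)$ in log prior probability. The posterior pays this price whenever the error is much larger than $r_n(\rho)$.

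\subsection{Return levels and the posterior predictive distribution}

For large $N$, the return level $V_F(N)$ is exceeded under $F$ about once in $N$ observations. The posterior predictive distribution of $\max(X_{n+1},\ldots,X_{n+N})$ is
\[
\widehat G_{n,N}(x)=\int F^N(x)\,\Psi_n(\diff F).
\]
One posterior thus serves all horizons $N$.

\begin{theo}\label{theo:pred}
Let $\gamma_0>-1/2$, $\rho<0$ and $d=d(\rho)$. Either use the basic prior and assume the second-order condition with parameter $\rho$, or use the refined prior and assume $F_0\in\cF(\rho,R)$. Let $N=N_n\ge n$ satisfy, for some $\eta>0$,
\[
\log N\le n^{d-\eta}\ \ (\gamma_0>0),\qquad\log N\le n^{d/2-\eta}\ \ (\gamma_0=0),\qquad N\le n^{1+d(1/|\gamma_0|-2)-\eta}\ \ (\gamma_0<0).
\]
Then, for every $\epsilon>0$, in probability:
\begin{enumerate}
\item[(a)] $\Psi_n\big(F:|N\{1-F_0(V_F(N))\}-1|>\epsilon\big)\to0$;
\item[(b)] $\sup_x|\widehat G_{n,N}(x)-F_0^N(x)|\to0$.
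\end{enumerate}
\end{theo}

Part (a) says that the true return period of a posterior return level is asymptotically the nominal one. Part (b) concerns the maximum of a future sample that may be much longer than the observed one.

\section{Computational aspects}\label{sec:comp}

Under the basic prior, the posterior of $\omega$ involves one integer and three real parameters. The likelihood \eqref{eq:lik} is a finite product over the occupied cells, so Metropolis--Hastings sampling needs no simulation of Dirichlet processes. If only maxima over blocks of a fixed size $m_0$ are recorded, they can serve as the observations, because $V_{F_0^{m_0}}(t)=V_0(m_0t)$. The exponents $4$, $6$ and $700$ were chosen to keep the proofs short. They have not been tuned, and we make no claim about finite-sample performance.

\appendix
\section{Proofs}

Write $\ell=\log n$, $k_s=ne^{-s}$ and $\bar n_i=nq_i$. Constants $c,C>0$ may change from line to line, and $n$ is large. We represent the observations as $Q_0(S)$, with independent \emph{true levels} $S\sim\Lambda$. Let $N_n(I)$ count the observations in $I$. With probability tending to one,
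\begin{gather}
|N_n(I)-nF_0(I)|\le C\{\sqrt{\ell\,nF_0(I)}+\ell\}\quad\text{for all intervals }I,\label{eq:counts}\\
|X_{(n)}|\le n^C,\qquad X_{(n)}-X_{(n-1)}\ge n^{-C}.\label{eq:gap}
\end{gather}
For \eqref{eq:counts}, apply Bernstein's inequality to the uniform variables $\Lambda(S)$ and the intervals with endpoints in $n^{-1}\mathbb Z$, then use a union bound and monotonicity. For \eqref{eq:gap}, note that $V_0$ grows at most polynomially, that $a$ is regularly varying, and that $(X_{(n)}-X_{(n-1)})/a(n)$ has an almost surely positive weak limit. We work on these events.

\subsection{The likelihood}

\begin{proof}[Proof of Proposition \ref{prop:post}]
Under an unpinned Dirichlet process with base measure $\nu$, the cell masses are independent of the normalised restrictions to the cells, and the latter are distributed as the $P_i$. A given sequence of cell labels has probability $\prod_i(\nu_i)_{n_i}/n!$ under that process, and $\prod_iq_i^{n_i}$ under our prior given $\omega$. Given the labels, the sample has the same law in both cases. So $L_n(\omega)$ is the density of the sample with respect to a measure free of $\omega$, and Bayes' formula applies. The integral $\int L_n\diff\pi$ is positive because $Q(\infty)=\infty$ when $\gamma>1$. It is finite by the proof of Lemma \ref{lem:up}, applied with sample-dependent constants and the gap between the two largest distinct observations, if there are two.
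\end{proof}

Let $M_n(\omega)=n!\prod_iq_i^{n_i}/n_i!$ be the multinomial probability of the counts, with $M_n=0$ when $L_n=0$. Since $x(r-1)!\le(x)_r\le r!$ for $0<x\le1$ and $r\ge1$,
\begin{equation}\label{eq:LM}
M_n\le L_n\le M_n\prod_{i:n_i>0}n/\nu_i .
\end{equation}
The next three lemmas hold for both priors.

\begin{lem}\label{lem:up}
For every $j$ and every measurable $\mathcal A\subset\{J=j\}$,
\[
\int_{\mathcal A}L_n\diff\pi\le\exp(C\ell^3-j^6)\sup_{\mathcal A}M_n^{1/2}.
\]
\end{lem}

\begin{proof}
Assume $L_n>0$. The probability that some given cells are all occupied is at most the product of their $nq_i$. So \eqref{eq:LM} gives
\[
L_n\le M_n^{1/2}\prod_{i:n_i>0}f_i,\qquad f_i=n^{3/2}q_i^{1/2}/\nu_i .
\]
Put $W=1+|\gamma|+|\log\sigma|+|\sinh^{-1}\mu|$. Then $f_0\le e^{C(W+\ell)}$. An occupied cell with $i\ge1$ meets $(\mu,X_{(n)}]$, so $1/\nu_i\le e^{C(W+\ell)}(1+1/|I_i|)$, where $|I_i|$ is its length.

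Suppose that such a cell does not contain $X_{(n)}$. If $\gamma\ge-1/8$, then $Q'(s)\ge c\sigma e^{-s/4}$. If $\gamma<-1/8$, all slopes of $\log Q'$ are below $-1/20$, whence
\[
CQ'(s_{i-1}+)\ge Q(\infty)-Q(s_{i-1})\ge X_{(n)}-X_{(n-1)}\ge n^{-C}.
\]
As $s_i-s_{i-1}\ge1/s_i$, both cases give $|I_i|\ge e^{-C(W+\ell)-s_i/4}/s_i$. Since $q_i\le e^{1-s_i}$, we get $f_i\le\exp\{C(W+\ell)-s_i/8\}$. There are at most $s^2$ grid points up to level $s$, so the product of these factors is at most $\exp\{C(W+\ell)^3\}$. Including the cell of $X_{(n)}$,
\[
L_n\le M_n^{1/2}e^{C\ell^3+CW^3}\Big(1+\sum_{i\ge1}q_i^{1/2}\frac{1\{X_{(n)}\in I_i\}}{|I_i|}\Big).
\]
The prior density of $(\gamma,\log\sigma,\mu)$ times $e^{CW^3}$ is at most $Ce^{-|\gamma|-|\log\sigma|}/(1+\mu^2)$. Changing $\mu$ translates the cells, so the sum has $\diff\mu$-integral $\sum_iq_i^{1/2}\le C$. The claim follows.
\end{proof}

\begin{lem}\label{lem:low}
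Let $j=j_n\to\infty$ be integers with $k_j/\ell^2\to\infty$, and let $1/n\le b=b_n\to0$. If there is a $b$-approximation at level $j$, then with probability tending to one
\[
\int L_n\diff\pi\ge\exp\{-j^6-C(\ell^4+k_jb^2)\}.
\]
\end{lem}

\begin{proof}
Let $(\alpha,\beta)$ be the approximation. By \eqref{eq:approx} at $t=0,1$ and regular variation, $|\log\alpha|+\log(1+|\beta|)\le C\ell$. Put
\[
k=k_j,\qquad T=\lfloor\min\{3\log(1/b),\log(k/\ell^2)\}\rfloor,\qquad\eta=be^{-|\gamma_0|T}.
\]
Consider the parameters with $J=j$, no jumps, and
\[
0\le\gamma-\gamma_0\le n^{-C'},\qquad0\le\sigma/\alpha-1\le n^{-C'},\qquad\eta\le(\mu-\beta)/\alpha\le2\eta .
\]
They have prior mass at least $\exp(-j^6-C\ell^4)$. For large $C'$, the difference $Q(j+t)-\beta-\alpha h_{\gamma_0}(t)$ is at least $\alpha\eta$ for all $t\ge0$, and at most $3\alpha\eta\le3\alpha be^{\gamma_0t}$ for $t\le T$. Together with \eqref{eq:approx}, this gives
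\begin{equation}\label{eq:sand}
Q_0(j+t-Cbe^{t/4})\le Q(j+t)<Q_0(j+t+Cbe^{t/4}),\qquad0\le t\le T,
\end{equation}
where $be^{T/4}\le b^{1/4}\to0$. Since $n!\ge(n/e)^n$, we have $L_n\ge\prod_ie^{-\bar n_i}\bar n_i^{n_i}/n_i!$ once all observations lie in cells. We bound this product in two parts.

\emph{Cells up to level $j+T$.} There are $O(\ell^2)$ of them, including $I_0$. A cell ending at level $j+t$ has $\bar n_i\ge cke^{-t}/(1+t)\ge c\ell$, and $|nF_0(I_i)-\bar n_i|\le Ckbe^{-3t/4}$ by \eqref{eq:sand}. By Stirling's formula and \eqref{eq:counts}, minus the logarithm of its factor is at most
\[
(n_i-\bar n_i)^2/\bar n_i+C\ell\le Ckb^2(1+t)e^{-t/2}+C\ell .
\]
The sum is at most $C(kb^2+\ell^3)$.

\emph{Higher cells.} An observation above $Q(j+T)$ has a true level $j+t$ with $t>T-1$. It equals $Q(j+t')$ for some $t'$ with
\begin{equation}\label{eq:tprime}
t'\le t+be^{t/4}\quad(\gamma_0\ge0),\qquad t'\le C\log(1/b)\quad(\gamma_0<0).
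\end{equation}
The first bound follows from \eqref{eq:approx} and the convexity of $h_{\gamma_0}$. For the second, \eqref{eq:approx} gives $Q_0(\infty)=\beta+\alpha/|\gamma_0|$, which forces $e^{\gamma_0t'}\ge|\gamma_0|\eta$. In particular, all observations lie in cells.

By \eqref{eq:counts} there are at most $k$ such observations, so $n_i!\le k^{n_i}$ in these cells. Also $\bar n_i/k\ge ce^{-2t'}$ for the cell containing $Q(j+t')$. Hence minus the logarithm of the product over these cells is at most $ke^{-T}+CY$. Here $Y$ is the sum of $t+be^{t/4}+\log(1/b)$ over the observations with $t>T-1$, and it does not depend on $\omega$. Finally,
\[
ke^{-T}+\mathbb EY\le Cke^{-T}\log(1/b)\le C(kb^3+\ell^2)\log(1/b)=o(kb^2+\ell^4),
\]
and Markov's inequality concludes the proof.
\end{proof}

\begin{lem}\label{lem:fit}
Let $x\ge\ell$ and $M_n(\omega)\ge e^{-x}$. At every grid point $s$ where $\epsilon=\sqrt{x/k_s}$ is small enough,
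\begin{equation}\label{eq:fit}
Q_0(s-C\epsilon)\le Q(s)\le Q_0(s+C\epsilon).
\end{equation}
If moreover $s$ is an integer and $(\alpha,\beta)$ is a $b$-approximation at level $s$ with $b$ small enough, then
\[
|\gamma(F)-\gamma_0|\le C\Big(b+\epsilon+\sum_{l>s}|\xi_l|\Big).
\]
Under the basic prior, also $|Q(s)-\beta|/\alpha+|Q'(s)/\alpha-1|\le C(b+\epsilon)$.
\end{lem}

\begin{proof}
The value $M_n$ is at most the binomial probability of the observed count above $Q(s)$. By Bernstein's inequality, this count is within $C\sqrt{xk_s}$ of $n\{1-\Lambda(s)\}\asymp k_s$. By \eqref{eq:counts}, so is $n\{1-F_0(Q(s))\}$. This gives \eqref{eq:fit}.

Then \eqref{eq:approx} yields $|Q(s+t)-\beta-\alpha h_{\gamma_0}(t)|\le C\alpha(b+\epsilon)$ for $t=0,1,2$. The remaining claims follow from the identity behind the estimator of \citet{Pickands}: by \eqref{eq:refined},
\[
\log\frac{Q(s+2)-Q(s+1)}{Q(s+1)-Q(s)}=\gamma(F)+O\Big(\sum_{l>s}|\xi_l|\Big).\qedhere
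\]
\end{proof}

\subsection{Proofs of Theorems \ref{theo:cons} and \ref{theo:oracle}}

Put $j=\lceil\log m\rceil$ and $b=B(m)+\ell^{5/2}/\sqrt{k_j}$, so that $b\to0$. Let $j^*$ be the smallest integer with $k_{j^*}b^2\le\ell^5$. Then $c\ell\le j\le j^*\le\ell$ and $k_{j^*}\asymp\ell^5/b^2$. Lemma \ref{lem:low} at level $j^*$ and Lemma \ref{lem:up} give, for $\mathcal A\subset\{J=l\}$,
\[
\Psi_n(\mathcal A)\le\exp\{C\ell^5+(j^*)^6-l^6\}\sup_{\mathcal A}M_n^{1/2}.
\]
We have $l^6-(j^*)^6\ge c\ell^5(l-j^*)$ for $l\ge j^*$, and $(j^*)^6-l^6\le6\ell^5(j^*-l)$ for $l\le j^*$. Summing over $l$ shows that, outside a set of posterior mass at most $e^{-\ell^5}$,
\begin{equation}\label{eq:good}
J\le j^*+C,\qquad M_n\ge e^{-x}\ \text{ with }\ x=C\ell^5\{1+(j^*-J)_+\}.
\end{equation}
Apply Lemma \ref{lem:fit} at $s=\max(J,j)$. If $J\le j$, then $x/k_s\le C\ell^6/k_j$. If $J>j$, then
\[
x/k_s\le Cb^2\{1+(j^*-J)_+\}e^{J-j^*}\le Cb^2 .
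\]
Under the refined prior, $\sum_{l>s}|\xi_l|\le C\exp(-\frac12\sqrt j)$. This proves Theorem \ref{theo:oracle}. Taking $m=\sqrt n$ gives Theorem \ref{theo:cons}.\qed

\subsection{Proof of Theorem \ref{theo:sharp}(a)}

All constants and convergence statements below are uniform over $\rho\in[\rho_1,\rho_2]$ and $F_0\in\cF(\rho,R)$. Put $\kappa=1/2-1/(2R)$, so that $\max(-\gamma_0,0)<\kappa<1/2$. Put also $\varepsilon=\exp(-\ell^{1/3})$, which is smaller than every negative power of $\ell$.

\paragraph{Step 1: a reference GEV law.}
By \eqref{eq:class}, $Q_0'(s)=c_0e^{\gamma_0s}\{1+O(e^{\rho s})\}$ with $|\log c_0|\le C$. Given a large integer $j$, let $Q_*$ be the primitive of $c_0e^{\gamma_0s}$ that agrees with $Q_0$ at $j-3$ if $\gamma_0>0$, and satisfies $Q_*-Q_0\to0$ at infinity if $\gamma_0\le0$. It belongs to a GEV law $G_*$, and
\begin{equation}\label{eq:ref}
|Q_0(s)-Q_*(s)|\le Ce^{\rho j}Q_*'(s),\qquad s\ge j-3 .
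\end{equation}
So $u=Q_*^{-1}\circ Q_0$ satisfies $|u(s)-s|+|u'(s)-1|\le Ce^{\rho j}$ there. Consequently,
\begin{equation}\label{eq:dens}
|\diff F_0/\diff G_*-1|\le b:=C_1e^{\rho j}\quad\text{above }Q_*(j-2).
\end{equation}
Fix $j$ as the smallest integer with $k_jb^2\le\log\ell$, and put $k=k_j$. Then $j=\{1-2d(\rho)\}\ell+o(\ell)$ and $\sqrt{\log\ell/k}\asymp r_n(\rho)$.

The three lemmas hold uniformly. Indeed \eqref{eq:gap} does, because $|\log Q_0'(s)|\le C(1+s)$ for $s\ge0$. The only constant that degenerates as $\gamma_0\to0$ is the one in \eqref{eq:tprime}, and by \eqref{eq:ref} that bound can be replaced by $t'\le t+1$. Lemma \ref{lem:low} at level $j-2$ and Lemma \ref{lem:up} now show that $\Psi_n(\cG)\to1$ in probability, where
\[
\cG=\{J\le j-2,\ M_n\ge\exp(-3\ell^6)\}.
\]

\paragraph{Step 2: the knots are close to those of $G_*$.}
Define $\Delta$ by $Q(s)=Q_*(s+\Delta(s))$. Let $D=Q''/Q'-\gamma_0$, which is constant between jumps, and put $\Xi=|\Delta|+|\Delta'|+|D|$. Between jumps,
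\begin{equation}\label{eq:ode}
\Delta''=(1+\Delta')(D-\gamma_0\Delta').
\end{equation}
At level $l$, the pair $(\log(1+\Delta'),D)$ changes by $\xi_l$. While $\Delta'$ is small, $|\Delta'|$ grows at rate at most $2|D|+\kappa|\Delta'|$. Gronwall's inequality gives, for integers $l$ and $s\ge l$,
\begin{equation}\label{eq:gron}
\Xi(s)\le C\Big\{\Xi(l-)+\sum_{l'\ge l}|\xi_{l'}|\Big\}e^{\kappa(s-l)},
\end{equation}
as long as the right-hand side is small. Call $\omega$ \emph{regular} if $J\le j-2$ and
\begin{equation}\label{eq:reg}
\Xi(s)\le\min(\ell^4k_s^{-1/2},\varepsilon),\qquad j\le s\le\ell+\log\ell+2 .
\end{equation}

Every $\omega\in\cG$ is regular. To see this, let $l\ge j$ be an integer with $k_l\ge\ell^7$. The interval $[l-1,l]$ has grid points at both ends and in its middle third. At these, $|\Delta|\le C\ell^3k_l^{-1/2}$ by \eqref{eq:fit} and \eqref{eq:ref}. On this interval $Q$ is of GEV form. For $t\in[1/3,2/3]$ the ratio $h_\gamma(t)/h_\gamma(1)$ has a strictly negative derivative in $\gamma$, so the three values determine the three parameters in a locally Lipschitz way. Hence
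\begin{equation}\label{eq:state}
\Xi\le C\ell^3k_l^{-1/2}\quad\text{on }(l-1,l).
\end{equation}
Now take $l$ with $k_l\asymp\exp(\sqrt\ell)$. The prior guarantees $\sum_{l'\ge l}|\xi_{l'}|\le k_l^{-1/2}$. By \eqref{eq:gron}, $\Xi\le C\ell^4k_l^{\kappa-1/2}\le\varepsilon$ from $l$ up to $\ell+\log\ell+2$. Together with \eqref{eq:state}, this proves \eqref{eq:reg}.

Call $(J,\gamma,\mu,\sigma,(\xi_l)_{l<j})$ the \emph{body} of $\omega$, and $(\xi_l)_{l\ge j}$ its \emph{continuation}. If some continuation of a body lies in $\cG$, then $\Xi(j-)\le C\ell^3k^{-1/2}$ by \eqref{eq:state}. By \eqref{eq:gron}, every continuation of that body with $|\xi_j|\le C\ell^3k^{-1/2}$ and no later jump is also regular.

\paragraph{Step 3: a quadratic expansion.}
Let $j'$ be the largest integer with $k_{j'}\ge\ell^{41}$. Call the cells between levels $j$ and $j'$ \emph{large}, and the higher ones \emph{small}. Let $I_i^*$, $n_i^*$, $\nu_i^*$ be defined with $Q_*$ in place of $Q$, and let $\omega$ be regular.

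With probability tending to one, no value $Q_*^{-1}(X)$ of an observation exceeds $\ell+\log\ell$. Moreover, none lies within $\varepsilon$ of a grid point $s\ge j'$ of any of the grids with $J\le j-2$. Both statements follow from \eqref{eq:dens} and a union bound. Thus $L_n(\omega)>0$, the small cells have $n_i=n_i^*$, and $O(\ell^2)$ cells are occupied.

Since $Q_0(s)-Q_0(0)\ge cQ_0'(s)$ for $s\ge1$, we have $Q_*'\le C(1+|Q_*|)$ above $j-1$. So the density of $\nu$ in the coordinate $Q_*^{-1}$ has a bounded logarithmic derivative there. Hence $\nu_i/\nu_i^*=1+O(\ell\varepsilon)$ for the occupied cells above $j$.

A large cell at level $s$ has $\bar n_i\ge ck_s/\ell\ge c\ell^{40}$. Define vectors indexed by the large cells,
\[
z_i=\frac{n_i^*-\bar n_i}{\sqrt{\bar n_i}},\qquad
v_i=\frac{nG_*(I_i)-\bar n_i}{\sqrt{\bar n_i}}
=\frac n{\sqrt{\bar n_i}}\int_{s_{i-1}}^{s_i}\{\Lambda'(s+\Delta)(1+\Delta')-\Lambda'(s)\}\diff s .
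\]
Then $|z_i|\le C\sqrt\ell$ by \eqref{eq:counts} and \eqref{eq:dens}, and $|v_i|\le C\ell^4$ by \eqref{eq:reg}. The cells $I_i$ and $I_i^*$ differ by two intervals of $G_*$-mass at most $Ck_s\varepsilon/n$. Applying \eqref{eq:counts} and \eqref{eq:dens} to these intervals gives
\[
y_i:=(n_i-\bar n_i)/\sqrt{\bar n_i}=z_i+v_i+O(\ell^{-19}).
\]
For an occupied cell,
\[
\log\frac{\bar n_i^{n_i}}{(\nu_i)_{n_i}}=\log\frac{\bar n_i^{n_i}}{n_i!}+\log\frac{n_i}{\nu_i}-\sum_{1\le r<n_i}\log\Big(1+\frac{\nu_i}r\Big).
\]
Replacing $(n_i,\nu_i)$ by $(n_i^*,\nu_i^*)$ in the last two terms changes them by $O(\ell^{-16})$. For a large cell, Stirling's formula shows that the first term is a function of $\bar n_i$, minus $y_i^2/2$, plus $O(\ell^{-8})$. The cells below level $j$, and the total count above it, depend only on the body. Therefore, uniformly over regular $\omega$,
\begin{equation}\label{eq:quad}
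\log L_n(\omega)=H-\tfrac12\|z+v\|^2+o(1).
\end{equation}
Here and below, $H$ stands for a quantity that depends only on the data and the body.

The offset $\tau=\Delta(j)$ depends only on the body. By telescoping,
\[
\sum_i\sqrt{\bar n_i}\,v_i=-n\{\Lambda(j+\tau)-\Lambda(j)\}+O(\ell^{41}\varepsilon).
\]
Expanding the square, we see that \eqref{eq:quad} remains true, with another $H$, when $v_i$ is replaced by $v_i+\tau\sqrt{\bar n_i}$.

\paragraph{Step 4: linearisation.}
Let $p$ be the number of nonzero jumps at levels $l\ge j$. They cut $[j,j']$ into at most $p+1$ stretches. On each stretch, let $\bar\Delta$ solve $\bar\Delta''+\gamma_0\bar\Delta'=D$, with the same initial values as $\Delta$. By \eqref{eq:ode}, \eqref{eq:reg} and $\kappa<1/2$,
\[
|\Delta-\bar\Delta|(s)+|\Delta'-\bar\Delta'|(s)\le C\int_j^se^{\kappa(s-t)}\Xi(t)^2\diff t\le C\varepsilon\ell^4k_s^{-1/2}.
\]
The integrand defining $v_i$ equals $\Lambda'(s)\{\Delta'-\Delta+O(\varepsilon\Xi)\}$. So in \eqref{eq:quad} we may replace $v$ by
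\[
\bar v_i=\frac n{\sqrt{\bar n_i}}\int_{s_{i-1}}^{s_i}w(s)\Lambda'(s)\diff s,\qquad w=\bar\Delta'-\bar\Delta+\tau .
\]
On each stretch $w''+\gamma_0w'=-D$, so $w$ lies in the three-dimensional space of solutions of $w'''+\gamma_0w''=0$. Put $E=\|\bar v\|^2$, and let $E_l$ be the contribution of the cells in $[l,l+1]$. With $\|w\|_l=(|w|+|w'|+|w''|)(l+)$, we claim that
\begin{equation}\label{eq:norm}
E_l\asymp k_l\|w\|_l^2,\qquad\text{and hence}\qquad D(l+)^2\le CE_l/k_l .
\end{equation}
The upper bound on $E_l$ is clear. For the lower bound, $[l,l+1]$ contains at least three cells, which we group into three intervals of length at least $1/5$. A nonzero $w$ has at most two zeros, so it keeps its sign on one of these intervals. There $|\int w\Lambda'|\ge ce^{-l}\|w\|_l$ by equivalence of norms, and the Cauchy--Schwarz inequality gives the claim.

Within a stretch $\|w\|_{l+t}\le Ce^{\kappa t}\|w\|_l$, so that
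\begin{equation}\label{eq:decay}
E_{l+t}\le Ce^{-(1-2\kappa)t}E_l .
\end{equation}

It remains to control $z$. By \eqref{eq:dens}, $\|\mathbb Ez\|^2\le kb^2\le\log\ell$. For a fixed unit vector $g$, the variable $\langle z-\mathbb Ez,g\rangle$ is a sum of independent centred terms of size $O(\ell^{-20})$, with total variance at most $1+b$. By Bernstein's inequality, it exceeds $3\sqrt{\log\ell}$ in absolute value with probability at most $2\ell^{-4}$. There are at most $\ell^3$ choices of $J$ and a stretch. For each, the restriction of $\bar v$ lies in a nonrandom space of dimension at most three. A union bound over orthonormal bases gives, with probability tending to one,
\[
|\langle z,\bar v\rangle|\le(\sqrt{27}+1)\sqrt{(p+1)E\log\ell}\le E/4+39(p+1)\log\ell .
\]
We conclude that, for all regular $\omega$,
\begin{equation}\label{eq:two}
\ell^{-40(p+1)}e^{-3E/4}\le e^{-H}L_n(\omega)\le\ell^{40(p+1)}e^{-E/4}.
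\end{equation}

\paragraph{Step 5: comparing continuations.}
Fix a body that has a continuation in $\cG$. Let $Z$ be the prior integral of $e^{-H}L_n$ over all its continuations.

A jump $\xi^\circ$ of size at most $C\ell^3k^{-1/2}$ at level $j$ resets $\Delta'$ and $D$ to zero. Consider the continuations with $|\xi_j-\xi^\circ|\le k^{-1/2}$ and no later jump. They are regular and have $\|w\|_j\le Ck^{-1/2}$, so $E\le C$ by \eqref{eq:norm} and \eqref{eq:decay}. Using the disc in the prior whose radius is of order $\ell^4k^{-1/2}$, their prior mass is at least $c\,\ell^{-700}\ell^{-2}\ell^{-8}$. By \eqref{eq:two},
\[
Z\ge\ell^{-791}.
\]
The prior probability of $p$ jumps from level $j$ on is at most $(\sum_{l\ge j}l^{-700})^p\le\ell^{-698p}$. So the continuations in $\cG$ with $p$ jumps and $E\ge x$ contribute at most
\begin{equation}\label{eq:contrib}
\ell^{40-658p}e^{-x/4}
\end{equation}
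to $Z$. It follows that each of the following parts of $\cG$ has posterior probability $O(\ell^{-2})$ given the body:
\[
\{p\ge2\},\qquad\{p=1,\ E>700\log\ell\},\qquad\{p=0,\ E>4000\log\ell\}.
\]

We must still exclude a single late jump. Let $t_0$ be a large integer constant. Suppose that some continuation in $\cG$ has $E\le700\log\ell$ and exactly one jump, at a level above $j+t_0$. The continuation without jumps is regular and has the same $w$ on $[j,j+t_0]$. By \eqref{eq:decay} it has $E\le701\log\ell$, if $t_0$ is large enough. Its prior mass is at least $1/2$, so \eqref{eq:two} now gives $Z\ge\ell^{-566}$. By \eqref{eq:contrib}, all of $\cG\cap\{p=1\}$ then has conditional posterior probability at most $\ell^{-52}$.

These bounds are uniform in the body. So, outside a set of vanishing posterior mass, $\omega$ is regular, has no jump above $j+t_0$, and has $E\le4000\log\ell$. Then $D=\gamma(F)-\gamma_0$ above $j+t_0$, and \eqref{eq:norm} gives $|\gamma(F)-\gamma_0|^2\le C\log\ell/k\le Cr_n(\rho)^2$.\qed

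\subsection{Proof of Theorem \ref{theo:sharp}(b)}

Fix $\gamma_*\ne0$ in $(-1/2+1/R,R)$. Then $G_{\gamma_*}$ belongs to all the classes. Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,0]$ and $\Phi'=1$ on $[1,\infty)$. For an integer $j$, define $\varrho_j<0$ by $j=\log(n/\log\ell)/(1+2|\varrho_j|)$. Let $\mathcal J$ be a maximal set of integers with $\varrho_j\in[\rho_1,\rho_2]$ and mutual distances at least $\log\ell$. Then $|\mathcal J|\ge c\ell/\log\ell$. For $j\in\mathcal J$ and a small constant $\zeta>0$, put
\[
\eta_j=\zeta\sqrt{e^j\log\ell/n}=\zeta e^{\varrho_jj}=\zeta r_n(\varrho_j),\qquad F_j(h_{\gamma_*}(u))=\Lambda\big(u-\eta_j\Phi(u-j)\big).
\]
The function $Q_{F_j}''/Q_{F_j}'$ equals $\gamma_*/(1-\eta_j)$ above level $j+1$, and is within $C\eta_j$ of that value below. Hence $F_j\in\cF(\varrho_j,R)$ for small $\zeta$, and $|\gamma(F_j)-\gamma_*|\ge|\gamma_*|\eta_j$.

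At the point $h_{\gamma_*}(u)$, the function $g_j=\diff F_j/\diff G_{\gamma_*}-1$ vanishes for $u\le j$ and satisfies $|g_j|\le C\eta_je^{(u-j)/6}$ for $u>j$. So
\[
n\Big|\int g_jg_l\,\diff G_{\gamma_*}\Big|\le C\zeta^2e^{-|l-j|/3}\log\ell .
\]
Consider the uniform mixture over $\mathcal J$ of the laws of $n$-samples from $F_j$. Its likelihood ratio with respect to an $n$-sample from $G_{\g_*}$ has second moment
\[
|\mathcal J|^{-2}\sum_{j,l}\Big(1+\int g_jg_l\,\diff G_{\gamma_*}\Big)^n\le1+o(1)+\ell^{C\zeta^2}/|\mathcal J|\to1
\]
for small $\zeta$. The two laws therefore merge in total variation.

Put $c=\zeta|\gamma_*|/2$ and consider the event $|\widehat\gamma_n-\gamma_*|<c\,r_n(\rho_1)$. If it has probability at most $1/2$ under $G_{\gamma_*}$, we are done. Otherwise it has probability at least $1/2-o(1)$ under some $F_j$. Since $r_n(\rho_1)\le r_n(\varrho_j)$, it implies $|\widehat\gamma_n-\gamma(F_j)|\ge c\,r_n(\varrho_j)$.\qed

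\subsection{Proof of Theorem \ref{theo:pred}}

There are nonrandom $l=(1-2d)\ell+o(\ell)$, $\epsilon'=n^{-d+o(1)}$ and $(\alpha,\beta)$ with the following two properties. First, \eqref{eq:approx} holds at level $l$ with $b=\epsilon'$ and $\delta=0$. Second, outside a set of vanishing posterior mass, $J\le l$, there is no jump above $l$, and
\[
|\gamma(F)-\gamma_0|+|Q(l)-\beta|/\alpha+|Q'(l+)/\alpha-1|\le\epsilon' .
\]
For the basic prior this follows from \eqref{eq:good} with $m=n^{1-2d}$, and Lemma \ref{lem:fit} at an integer level $l=j^*+O(1)$. For the refined prior it follows from \eqref{eq:ref}, \eqref{eq:reg} and Step 5.

Put $t=\log N-l$ and fix $u\in\Real$. The conditions on $N$ imply $\epsilon't\to0$. Differentiating $h_\gamma$ in $\gamma$ gives
\[
\frac{|Q(\log N+u)-\beta-\alpha h_{\gamma_0}(t+u)|}{\alpha e^{\gamma_0t}}\le C\epsilon'\times
\begin{cases}t,&\gamma_0>0,\\ t^2,&\gamma_0=0,\\ e^{|\gamma_0|t},&\gamma_0<0,\end{cases}
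\]
which tends to zero by the same conditions. Put $a_N=\alpha e^{\gamma_0t}$ and $b_N=\beta+\alpha h_{\gamma_0}(t)$. Then $\{Q(\log N+u)-b_N\}/a_N\to h_{\gamma_0}(u)$, uniformly over the good set. The same holds for $Q_0$ by \eqref{eq:approx}. It also holds for $Q_F$, because $Q_F$ lies between neighbouring knots and the mesh near $\log N$ is $O(1/\ell)$.

Thus $F^N(a_N\cdot+b_N)$ and $F_0^N(a_N\cdot+b_N)$ converge weakly to the continuous law $G_{\gamma_0}$, and hence uniformly. This convergence is uniform over the good set, and integrating against $\Psi_n$ gives (b). Taking $u=0$ gives $F_0^N(V_F(N))\to e^{-1}$, which is (a).\qed

\end{document}
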